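\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\one}{\mathbf 1}
\newcommand{\up}{\overline P}
\newcommand{\lo}{\underline P}
\newcommand{\Ser}{\mathcal S}
\newcommand{\Nul}{\mathcal N}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Proximal Gradient Method with an Optimal Number of Scalar Proximal Steps for Convex Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider $m\ge2$ convex objectives, each the sum of a convex function with $L$-Lipschitz gradient and a possibly nonsmooth convex function. Proximal gradient methods for this problem solve a min--max subproblem at every iteration, which in general takes many evaluations of an ordinary proximal mapping. We give a method that evaluates, per iteration, the gradients once and the proximal mapping of one weighted sum of the nonsmooth terms once. Suppose that the domain has diameter at most $R$ and that no objective can fall more than $M$ below its starting value. Given $L$, $R$ and $M$, the method finds an $\varepsilon$-weakly Pareto point, no worse than the starting point in any objective, in
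${\cal O}\big(\sqrt{LR^2/\varepsilon}+m\log(2M/\varepsilon)\big)$
iterations. The number of objectives thus enters additively. For $M/\varepsilon\ge(64m)^2$ and large dimension, we prove that every deterministic method needs this order of proximal evaluations. For $\mu$-strongly convex objectives the upper bound becomes ${\cal O}\big((\sqrt{L/\mu}+m)\log(2M/\varepsilon)\big)$. The bounds count oracle calls; they do not count the work on stored data, which includes computing means of log-concave densities.
\end{abstract}

\section{Introduction}

In multiobjective optimization, several criteria are to be decreased together. Given $F=(F_1,\ldots,F_m):\RR^n\to(\RR\cup\{+\infty\})^m$ with $m\ge2$, we study the problem
\begin{equation}\label{eq:prob}
\min_{x\in\RR^n}F(x),\qquad F_j=G_j+H_j,\quad j=1,\ldots,m,
\end{equation}
where $G_j$ is convex and smooth, and $H_j$ is convex but may be nonsmooth or take the value $+\infty$. The terms $H_j$ can represent constraints, regularizers, or worst-case costs in robust models \cite{TFY19}. They are often the expensive part of the problem.

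Descent methods for several objectives go back to \cite{FS00}. The proximal gradient method of \cite{TFY19} is built on the subproblem
\begin{equation}\label{eq:sub}
\theta_\alpha(x):=\min_{p\in\RR^n}\ \max_{j}\big(\nabla G_j(x)^\top(p-x)+H_j(p)-H_j(x)\big)+\frac1{2\alpha}\|p-x\|^2 .
\end{equation}
Bello-Cruz, Melo, Prudente and Serra \cite{BMPS24} designed a line search that economizes on the terms $H_j$. It backtracks on the smooth terms alone, and \eqref{eq:sub} is solved once per iteration. Their method reaches $|\theta_\alpha|\le\varepsilon$ in ${\cal O}(1/\varepsilon)$ iterations. The accelerated method of \cite{TFY23} finds an $\varepsilon$-weakly Pareto point with ${\cal O}(1/\sqrt\varepsilon)$ subproblems of a similar kind.

However, \eqref{eq:sub} is not a proximal step in the usual sense. Even when all $H_j$ are the indicator function of one set, it is not a projection. A standard way to solve it is through its dual, a concave problem in a weight vector $\lambda\in\RR^m$. Each evaluation of the dual function requires the proximal mapping of $\sum_j\lambda_jH_j$; see \cite{TFY23} and the inexact method of \cite{FTY26}. A cutting-plane method for the dual takes on the order of $m\log(1/\varepsilon)$ such evaluations, and this number multiplies the number of outer iterations. Products of this kind also appear in related problems. For strongly convex problems with condition number $\kappa$ and $m$ smooth constraints, Xu \cite{Xu22} obtains ${\cal O}(m\sqrt\kappa\log^3(1/\varepsilon))$; see also \cite{Gladin21}. Fomin and Gasnikov \cite{FG26} recently showed that accurate inner solves can be avoided in saddle-point problems with a low-dimensional block. They assume smoothness and strong convexity in the primal variable, so general terms $H_j$ are not covered.

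In the present paper, we take up the aim of \cite{BMPS24} and determine how often the nonsmooth terms must be accessed. A \emph{proximal call} returns the proximal point of one weighted sum $\sum_j\lambda_jH_j$ and the values of the $H_j$ at that point. The goal is an $\varepsilon$-weakly Pareto point that is no worse than a given $x^0$ in any objective. Assume that the gradients $\nabla G_j$ are $L$-Lipschitz, that $\dom(F)$ has diameter at most $R$, and that $F_j\ge F_j(x^0)-M$ on $\dom(F)$. We prove that
\begin{equation}\label{eq:main}
{\cal O}\left(\sqrt{\frac{LR^2}{\varepsilon}}+m\log\frac{2M}\varepsilon\right)
\end{equation}
iterations suffice, each with one evaluation of the gradients and one proximal call (Theorem~\ref{th:main}). The functions $H_j$ may all be different and need not be Lipschitz continuous. We also prove that, for $M/\varepsilon\ge(64m)^2$ and large $n$, no deterministic method can use fewer proximal calls in order of magnitude, even if it knows $G$ completely (Theorem~\ref{th:lower}). The first term in \eqref{eq:main} is the optimal complexity for a single objective. The second is the order of one cutting-plane solve of the dual of \eqref{eq:sub}. The weights therefore have to be paid for only once in the whole run. To our knowledge, both the additive bound and the matching lower bound are new for \eqref{eq:prob}.

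These are results on oracle complexity in the sense of \cite{NY83}. Between oracle calls, the method solves convex programs built from stored data and integrates explicit log-concave densities. Its constants are large, and we do not propose it as a practical code.

The construction borrows the accelerated scheme of \cite{AT06}, the stages of level methods \cite{LNN95}, optimistic exponential weights \cite{RS13}, and the center-of-gravity method (see \cite{NY83}). Cutting planes were combined with acceleration for smooth scalar problems in \cite{BL16}. Cuts at means of exponentially tilted measures were amortized over a whole run, for decomposable problems, in \cite{DJLPY22}. The main idea added here is to localize the weight $\lambda$ together with an affine minorant of the weighted nonsmooth term. Smoothness of $G$ confines the slope of this minorant to a small ball. With a Gaussian distribution on the slope, its $n$ coordinates then contribute only the first term of \eqref{eq:main}.

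The paper proceeds as follows. Section~\ref{sec:pre} collects notation and tools. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:conv} analyzes one of its stages. The upper and lower complexity bounds are proved in Sections~\ref{sec:comp} and~\ref{sec:lower}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

The norm $\|\cdot\|$ is Euclidean, $\one$ is the vector of ones, and $\log$ is the natural logarithm. The relations $\preceq$ and $\prec$ are understood componentwise. We write $\Delta$ for the unit simplex of $\RR^m$ and $\vol$ for the uniform probability measure on $\Delta$. For $\lambda\in\Delta$, a subscript $\lambda$ denotes a weighted sum, as in $G_\lambda:=\sum_j\lambda_jG_j$. The set $\dom(F)$ consists of the points at which all $F_j$ are finite.

\begin{definition}\label{def:sol}
Let $x^0\in\dom(F)$ and $\varepsilon>0$. A point $x\in\dom(F)$ is $\varepsilon$-weakly Pareto if no $y$ satisfies $F(y)\prec F(x)-\varepsilon\one$. It is an $\varepsilon$-solution if, in addition, $F(x)\preceq F(x^0)$.
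\end{definition}

Descent methods provide the second property automatically. Without it, one could minimize $F_1$ over $\dom(F)$ and ignore the other objectives.

If $f:\RR^n\to\RR$ is convex with $L$-Lipschitz gradient, then for all $x,y$ (see \cite[Theorem~2.1.5]{Nes04})
\begin{equation}\label{eq:smooth}
\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\nabla f(y)^\top(x-y)\le\frac L2\|x-y\|^2 .
\end{equation}

For probability densities $\pi'$ and $\pi$, let $\mathrm{KL}(\pi'\|\pi):=\int\pi'\log(\pi'/\pi)$. We use the following classical facts.

\begin{lemma}\label{lem:facts}
\begin{itemize}
\item[\bf(i)] A half-space that contains the mean of a log-concave probability density has probability at least $\exp(-1)$.
\item[\bf(ii)] The probabilities of any event under $\pi'$ and $\pi$ differ by at most $\sqrt{\mathrm{KL}(\pi'\|\pi)/2}$.
\item[\bf(iii)] Let $X$ be a centered Gaussian vector in $\RR^J$. If $B$ is convex and $B=-B$, then $\Pr(X\in v+B)\le\Pr(X\in B)$ for all $v$. Moreover, for $c_1,\ldots,c_J\ge0$,
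\[
\Pr(|X_i|\le c_i\ \forall i\le J)\ge\Pr(|X_i|\le c_i\ \forall i<J)\,\Pr(|X_J|\le c_J).
\]
\item[\bf(iv)] Let a random vector $\omega$ have density $f(\omega)\exp(-\|\zeta\|^2/(2\sigma^2))$, where $f$ is log-concave and $\zeta$ is a block of coordinates of $\omega$. Then $\log\EE\exp(v^\top\zeta)\le v^\top\EE\zeta+\sigma^2\|v\|^2/2$ for all $v$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (i) is Gr\"unbaum's inequality for log-concave densities \cite[Lemma~5.12]{LV07}, and (ii) is Pinsker's inequality. The two parts of (iii) are due to Anderson \cite{And55} and \v Sid\'ak \cite{Sid67}. For (iv), the function
\[
v\mapsto \log\EE\exp(v^\top\zeta)-\frac{\sigma^2}2\|v\|^2=\log\int f(\omega)\exp\Big(-\frac{\|\zeta-\sigma^2v\|^2}{2\sigma^2}\Big)d\omega
\]
is concave, because marginals of log-concave functions are log-concave \cite{Pre73}. It therefore lies below its tangent at $v=0$.
\end{proof}

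We close the section with a small-ball estimate that does not depend on $n$.

\begin{lemma}\label{lem:ball}
Let $\xi\sim N(0,\sigma^2I)$ in $\RR^n$ and $\tau>0$. Let $z^1,\ldots,z^N$ lie on a polygonal path of length $l$ that starts at the origin, and let $d^1,\ldots,d^N\in\RR^n$. Then
\[
\Pr\Big(|\xi^\top(z^k+d^k)|\le\tfrac34\tau+2\sigma\|d^k\|\ \ \forall k\Big)\ge\exp\Big(-\frac{16\sigma l}\tau-\frac N{20}\Big).
\]
\end{lemma}
\begin{proof}
Set $h:=\tau/(8\sigma)$ and $J:=\lfloor l/h\rfloor$. For $i=0,\ldots,J$, let $g^i$ be the point of the path at arc length $ih$, and put $X_i:=\xi^\top g^i/\tau$. Define $Y\in\mathbb Z^J$ by $Y_i:=\lfloor X_i+\frac12\rfloor-\lfloor X_{i-1}+\frac12\rfloor$. Then $\EE|Y_i|\le1+\EE|X_i-X_{i-1}|\le9/8$. Since $\sum_{v\in\mathbb Z^J}2^{-\|v\|_1}=3^J$, Jensen's inequality gives
\[
2^{-9J/8}\le\EE\,2^{-\|Y\|_1}\le3^J\max_v\Pr(Y=v).
\]
As $X_0=0$ and $3\cdot2^{9/8}<\exp(2)$, the vector $(X_1,\ldots,X_J)$ lies in some translate of $[-\frac12,\frac12]^J$ with probability at least $\exp(-2J)$. By Lemma~\ref{lem:facts}(iii), the event that $|\xi^\top g^i|\le\tau/2$ for all $i$ has at least this probability.

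For each $k$, choose $i$ with $\|z^k-g^i\|\le h$ and set $v^k:=z^k+d^k-g^i$. The event $|\xi^\top v^k|\le2\sigma\|v^k\|$ has probability at least $0.954>\exp(-1/20)$. By Lemma~\ref{lem:facts}(iii), all these events hold together with probability at least $\exp(-2J-N/20)$. In that case $|\xi^\top(z^k+d^k)|\le\tau/2+2\sigma h+2\sigma\|d^k\|$ for all $k$, which proves the claim.
\end{proof}

\section{Algorithm}\label{sec:alg}

We work under the standing hypotheses of \cite{BMPS24}, together with two quantitative assumptions.

\medskip
\noindent{\bf General Assumption:} {\it Each $G_j:\RR^n\to\RR$ is convex and continuously differentiable. Each $H_j$ is proper, convex, and continuous on its domain. The set $\dom(F)$ is closed and contains the given point $x^0$.}

\medskip
\noindent{\bf Assumption (A1):} {\it Each $\nabla G_j$ is Lipschitz continuous with constant $L>0$.}

\medskip
\noindent{\bf Assumption (A2):} {\it The diameter of $\dom(F)$ is at most $R\in(0,+\infty]$, each $F_j$ is strongly convex on $\dom(F)$ with modulus $\mu\ge0$, and either $R<+\infty$ or $\mu>0$. The number $M>0$ satisfies $F(x)\succeq F(x^0)-M\one$ for all $x\in\dom(F)$.}

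\medskip
A finite $M$ exists in both cases of (A2). The method is given $L,R,\mu,M,x^0$ and $H(x^0)$, and it accesses the problem through two oracles. A \emph{gradient call} at $y$ returns $G_j(y)$ and $\nabla G_j(y)$ for all $j$. A \emph{proximal call} at $(\lambda,\alpha,v)\in\Delta\times(0,\infty)\times\RR^n$ returns
\[
p=\prox(\lambda,\alpha,v):=\arg\min_{x\in\dom(F)}\ H_\lambda(x)+\frac1{2\alpha}\|x-v\|^2
\]
and the vector $H(p)$. For instance, this is a projection if all $H_j$ are the indicator function of one set, and a soft thresholding if they are weighted $\ell_1$-norms.

After subtracting constants from the $H_j$, we assume that $F(x^0)=0$. Define
\[
P(x):=\max_jF_j(x),\qquad P^*:=\min_xP(x),
\]
where the minimum is attained by (A2). If $F(y)\prec F(x)-\varepsilon\one$, then $P(y)<P(x)-\varepsilon$. Hence
\begin{equation}\label{eq:enough}
P(x)\le\min\{0,P^*+\varepsilon\}\quad\Longrightarrow\quad x\text{ is an $\varepsilon$-solution.}
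\end{equation}

The method stores the set $\mathcal Y$ of points of its gradient calls and the set $\mathcal P$ of outputs of its proximal calls. Both sets also contain $x^0$. Below, $\nu$ ranges over the probability vectors indexed by the relevant set. As in smooth convex interpolation \cite{THG17}, define
\[
\widehat G_j(x):=\min_\nu\ \sum_{y\in\mathcal Y}\nu_y\Big(G_j(y)-\frac{\|\nabla G_j(y)\|^2}{2L}\Big)+\frac L2\Big\|x-\sum_{y\in\mathcal Y}\nu_y\Big(y-\frac{\nabla G_j(y)}L\Big)\Big\|^2 .
\]
With $x(\nu):=\sum_{p\in\mathcal P}\nu_pp$, set
\begin{equation}\label{eq:models}
\widehat F_j(\nu):=\widehat G_j(x(\nu))+\sum_{p\in\mathcal P}\nu_pH_j(p),\qquad
U(\lambda):=\min_\nu\widehat F_\lambda(\nu),\qquad
\up:=\min_\nu\max_j\widehat F_j(\nu).
\end{equation}
The method also keeps a lower bound $\lo$ on $P^*$. The weights still under consideration form the set
\[
\Lambda:=\{\lambda\in\Delta\mid U(\lambda)\ge\lo\}.
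\]
These objects always refer to the current data, and computing them requires no oracle call.

The iterations are grouped into stages. A stage has a center $\bar x$, at which its first gradient call is made. Within the stage we move the linearization at $\bar x$ into the nonsmooth term:
\[
D_j(x):=G_j(x)-G_j(\bar x)-\nabla G_j(\bar x)^\top(x-\bar x),\qquad \widetilde H_j:=F_j-D_j .
\]
The stage maintains a nonnegative function $w$ of $\omega=(\lambda,\zeta,s)\in\Delta\times\RR^n\times\RR$. Such a triple stands for a weight $\lambda$ and a candidate affine minorant $x\mapsto s-\zeta^\top(x-\bar x)$ of $\widetilde H_\lambda$.

\vspace{10pt}
\hrule\vspace{0.1cm}
\noindent{\bf Multiobjective Proximal Localization (MPL) algorithm}
\vspace{0.1cm}\hrule
\begin{description}
\item[Step 0.] Let $\varepsilon\in(0,M)$. Make a gradient call at $x^0$. Set $\mathcal Y=\mathcal P=\{x^0\}$ and $\lo=-M$.

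\item[Step 1.] \textit{Stopping criterion}\\
Let $\bar\nu$ attain $\up$ in \eqref{eq:models}. Set $\bar x:=x(\bar\nu)$ and $\delta:=\up-\lo$. If $\delta\le\varepsilon$, return $\bar x$ and STOP.

\item[Step 2.] \textit{New stage}\\
With the convention $1/0=+\infty$, define
\[
\rho:=\min\Big\{R,\sqrt{\frac{2\delta}\mu}\Big\},\quad a:=\rho\sqrt{\frac L\delta},\quad \eta:=\frac aL,\quad \tau:=\frac\delta{16},\quad \beta:=\frac8\tau,\quad\sigma^2:=\frac1{\beta\eta}.
\]
Set $u=z=\bar x$, $e=0\in\RR^n$ and $A=a$. Let $w$ be the joint density of independent variables $\lambda$, $\zeta$, $s$, with $\lambda$ uniform on $\Lambda$, $\zeta\sim N(0,\sigma^2I)$, and $s$ uniform on $[\lo,\up]$.

\item[Step 3.] \textit{Gradient call}\\
Make a gradient call at $y:=(Au+z)/(A+1)$ and add $y$ to $\mathcal Y$. Define
\[
\ell_j(x):=D_j(y)+\nabla D_j(y)^\top(x-y),\qquad c(\omega;x,x'):=\ell_\lambda(x)+s-\zeta^\top(x'-\bar x).
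\]

\item[Step 4.] \textit{Line search procedure}\\
Let $\pi$ and $\pi_{t,r}$ be the probability densities proportional to $w(\omega)$ and to $w(\omega)\exp(\beta t\,c(\omega;z+r,z))$, respectively. For $t\in(0,1]$, let $r(t)\in\RR^n$ be the solution $r$ of
\begin{equation}\label{eq:fixed}
e+r=-\eta\nabla D_{\hat\lambda}(y),\quad\text{where }\hat\omega=(\hat\lambda,\hat\zeta,\hat s)\text{ is the mean of }\pi_{t,r},
\end{equation}
and put $K(t):=\mathrm{KL}(\pi_{t,r(t)}\|\pi)$. If $K(1)\le1/50$, take $t=1$. Otherwise take $t\in(0,1)$ with $1/100\le K(t)\le1/50$. Set $r:=r(t)$ and $q:=z+r$, and let $\hat\omega$ be the corresponding mean.

\item[Step 5.] \textit{Proximal call}\\
Compute $p:=\prox\big(\hat\lambda,\frac\eta4,z-\frac\eta4\nabla G_{\hat\lambda}(y)\big)$, add $p$ to $\mathcal P$, and set $d:=p-z$. Record the affine function
\[
\varphi(x):=\ell_{\hat\lambda}(p)+\widetilde H_{\hat\lambda}(p)-\frac4\eta d^\top(x-p).
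\]
Set $\lo\leftarrow\max\big\{\lo,\ \min_{\|x-\bar x\|\le\rho}\max_\varphi\varphi(x)\big\}$, where $\varphi$ runs over the functions recorded in this stage.

\item[Step 6.] \textit{Iterate}\\
Consider the half-space
\begin{equation}\label{eq:cut}
\mathcal C:=\Big\{\omega\ \Big|\ s-\zeta^\top(p-\bar x)\le\widetilde H_\lambda(p)+\tau+\frac{\|d\|^2}{2\eta}\Big\}.
\end{equation}
If $\hat\omega\notin\mathcal C$ (\emph{null iteration}), set $w$ to zero outside $\mathcal C$. Otherwise (\emph{serious iteration}), multiply $w(\omega)$ by $\exp(\beta t\,c(\omega;q,p))$ and set
\[
z\leftarrow z+td,\qquad e\leftarrow e+t(q-p),\qquad u\leftarrow\frac{Au+tq}{A+t},\qquad A\leftarrow A+t.
\]
In both cases, go to Step~1 if $\up-\lo\le\delta/2$, and to Step~3 otherwise.
\end{description}
\hrule
\vspace{10pt}

We add a few comments. (a) An iteration is one pass through Steps 3--6. It makes one gradient call and one proximal call. As in \cite{BMPS24}, the step size $t$ relaxes the proximal step and does not change the proximal parameter. Here the line search makes no oracle call at all. (b) With $t=1$, $q=p$ and a fixed weight, the updates of $y$, $z$ and $u$ have the form of the accelerated scheme of \cite{AT06}. We use a separate point $q$ for the smooth terms because it must be known before the weight is chosen. The vector $e$ accumulates the discrepancy between $q$ and $p$, like a multiplier in the alternating direction method. (c) A null iteration shows that the mean candidate is not a minorant, and a fixed fraction of the mass of $w$ is discarded. These cuts persist through the stage, and $\Lambda$ is carried from one stage to the next.

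The next lemma records the basic properties of the models.

\begin{lemma}\label{lem:models}
At every moment of the algorithm, the following statements hold.
\begin{itemize}
\item[\bf(i)] $\widehat G_j$ is convex with $L$-Lipschitz gradient, and $\widehat G_j\ge G_j$. The two functions have the same values and gradients on $\mathcal Y$.
\item[\bf(ii)] $U$ is concave, $U\ge-M$, and $\max_\Delta U=\up\le0$. Moreover, $-M\le\lo\le P^*\le\up$, and $P(\bar x)\le\up$ in Step~1. As the algorithm proceeds, $U$ and $\Lambda$ do not increase.
\item[\bf(iii)] If $g:=\up-\lo>0$, then $\vol(\Lambda)\ge(g/M)^{m-1}$ and $\vol\{U\ge\lo+g/2\}\ge2^{1-m}\vol(\Lambda)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The function $\widehat G_j$ is the Moreau envelope, with parameter $1/L$, of a proper polyhedral convex function. This gives convexity and smoothness. Fix $x$ and $\nu$, and write $y^+:=y-\nabla G_j(y)/L$ and $v:=x-\sum_y\nu_yy^+$. By convexity and \eqref{eq:smooth},
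\[
G_j(x)\le\sum_y\nu_yG_j(y^++v)\le\sum_y\nu_y\Big(G_j(y)-\frac{\|\nabla G_j(y)\|^2}{2L}\Big)+\frac L2\|v\|^2 .
\]
Thus $G_j\le\widehat G_j$. Concentrating $\nu$ on $y\in\mathcal Y$ gives $\widehat G_j(y)\le G_j(y)$. Hence $y$ minimizes $\widehat G_j-G_j$, and the gradients agree at $y$.

(ii) By (i) and the convexity of $H_j$, we have $\widehat F(\nu)\succeq F(x(\nu))\succeq-M\one$. This gives $U\ge-M$, $P^*\le\up$, and $P(\bar x)\le\up$ in Step~1. The function $U$ is a minimum of linear functions, and $\max U=\up$ by the minimax theorem. Concentrating $\nu$ on $x^0$ gives $\up\le0$. Enlarging $\mathcal Y$ or $\mathcal P$ cannot increase $U$, and $\lo$ never decreases, so $\Lambda$ cannot grow.

We prove $\lo\le P^*$ by induction. Let $x^\sharp$ minimize $P$. At the start of a stage $P(\bar x)-P^*\le\delta$, so $\|x^\sharp-\bar x\|\le\rho$ by (A2). In Step~5, $p$ minimizes $\ell_{\hat\lambda}+\widetilde H_{\hat\lambda}+\frac2\eta\|\cdot-z\|^2$ over $\dom(F)$. Its optimality condition gives $\varphi\le\ell_{\hat\lambda}+\widetilde H_{\hat\lambda}\le F_{\hat\lambda}\le P$ on $\dom(F)$. Hence $\varphi(x^\sharp)\le P^*$, and the update preserves $\lo\le P^*$.

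(iii) Let $\lambda^*$ maximize $U$, and note that $g\le M$. By (ii), $U\ge(1-g/M)\up-g\ge\lo$ on $(1-g/M)\lambda^*+(g/M)\Delta$. Likewise, $U\ge\lo+g/2$ on $\frac12(\lambda^*+\Lambda)$.
\end{proof}

We now check that the line search can be carried out.

\begin{lemma}\label{lem:search}
If $\int w>0$, then \eqref{eq:fixed} has a unique solution for each $t\in(0,1]$, and a step size as in Step~4 is found after finitely many bisection steps.
\end{lemma}
\begin{proof}
The variables $\lambda$ and $s$ are bounded on the support of $w$, and $w$ has Gaussian tails in $\zeta$. Hence all the integrals involved are finite and smooth in $(t,r)$. Equation \eqref{eq:fixed} is the optimality condition for the strongly convex function
\[
r\mapsto\frac1{\beta t}\log\EE_\pi\exp\big(\beta t\,c(\omega;z+r,z)\big)+\frac{\|e+r\|^2}{2\eta},
\]
so it has exactly one solution. Since $\hat\lambda\in\Delta$, the solution $r(t)$ is bounded, and by uniqueness it is continuous in $t$. Thus $K$ is continuous on $[0,1]$ if we set $K(0):=0$. When $K(1)>1/50$, bisection keeps an interval with $K<1/100$ at one end and $K>1/50$ at the other, until it finds an acceptable $t$. By uniform continuity, this happens after finitely many steps.
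\end{proof}

At the start of a stage, $\int w=1$; the density exists by Lemma~\ref{lem:models}(iii). Lemma~\ref{lem:lowerZ} below shows that $\int w>0$ whenever the algorithm returns to Step~3. By induction, every iteration is well defined.

\section{Convergence analysis}\label{sec:conv}

Throughout this section we fix a stage. We denote by $\Lambda_0$, $\lo_0$ and $\up_0$ the values of $\Lambda$, $\lo$ and $\up$ at its start, so that $\delta=\up_0-\lo_0$. We consider the end of an iteration after which the stage continues, that is,
\begin{equation}\label{eq:open}
\up-\lo>\delta/2 .
\end{equation}
Let $\Ser$ and $\Nul$ index the serious and null iterations made so far in the stage. Quantities from iteration $k$ carry the index $k$, and $K_k$ is the accepted value of $K(t)$. Quantities without an index have their current values. Define
\[
Z:=\int w,\qquad T:=\sum_{k\in\Ser}t_k,\qquad
Q:=\frac1{2\eta}\Big(\|e\|^2+\sum_{k\in\Ser}t_k\|r^k\|^2\Big),\qquad
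V:=\frac1{2\eta}\sum_{k\in\Ser}t_k\|d^k\|^2 .
\]
We estimate $Z$ from both sides. The terms $Q$ and $V$ will cancel when the estimates are compared.

\begin{lemma}\label{lem:upperZ}
We have
\[
\log Z\le-|\Nul|\log\tfrac43-\sum_{k\in\Ser}K_k+\beta\big[T(\lo+\tau)+2a\delta-Q-V\big].
\]
\end{lemma}
\begin{proof}
By Step~5, there is $x^*$ with $\|x^*-\bar x\|\le\rho$ such that $\varphi(x^*)\le\lo$ for all functions $\varphi$ recorded in the stage. Define the convex function
\[
E(z,e):=\frac2\eta\|z-x^*\|^2+\frac1{2\eta}\|e\|^2 .
\]
We examine one iteration, drop its index, and mark updated quantities by $+$. The point $x^*$ and the number $\lo$ stay fixed. Note that $c$ is affine in $\omega$. Hence $w$ and $\pi_{t,r}$ are log-concave functions multiplied by $\exp(-\|\zeta\|^2/(2\sigma^2))$.

In a null iteration, the complement of $\mathcal C$ is a half-space that contains the mean of $\pi_{t,r}$. By Lemma~\ref{lem:facts}(i)--(ii) and $K(t)\le1/50$, its probability under $\pi$ is at least $\exp(-1)-1/10>1/4$. Therefore $Z^+\le\frac34Z$.

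Consider a serious iteration. The definition of $K(t)$ gives
\[
\log\EE_\pi\exp\big(\beta t\,c(\omega;q,z)\big)=\beta t\,c(\hat\omega;q,z)-K(t).
\]
Moreover, $c(\omega;q,p)=c(\omega;q,z)-\zeta^\top d$. Using Lemma~\ref{lem:facts}(iv), $\beta\sigma^2=1/\eta$ and $t\le1$, we obtain
\begin{equation}\label{eq:Zstep}
\begin{split}
\log\frac{Z^+}Z&=\beta t\,c(\hat\omega;q,z)-K(t)+\log\EE_{\pi_{t,r}}\exp(-\beta t\,\zeta^\top d)\\
&\le-K(t)+\beta t\Big(c(\hat\omega;q,p)+\frac{\|d\|^2}{2\eta}\Big).
\end{split}
\end{equation}
Since $\hat\omega\in\mathcal C$ and $q-p=r-d$,
\[
c(\hat\omega;q,p)\le\ell_{\hat\lambda}(p)+\widetilde H_{\hat\lambda}(p)+\nabla D_{\hat\lambda}(y)^\top(r-d)+\tau+\frac{\|d\|^2}{2\eta}.
\]
The inequality $\varphi(x^*)\le\lo$ and equation \eqref{eq:fixed} give, respectively,
\begin{align*}
\ell_{\hat\lambda}(p)+\widetilde H_{\hat\lambda}(p)&\le\lo+\frac2\eta\big(\|z-x^*\|^2-\|p-x^*\|^2-\|d\|^2\big),\\
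\nabla D_{\hat\lambda}(y)^\top(r-d)&=\frac1{2\eta}\big(\|e\|^2-\|e+r-d\|^2-\|r\|^2+\|d\|^2\big).
\end{align*}
Combining the last three relations yields
\[
c(\hat\omega;q,p)+\frac{\|d\|^2}{2\eta}\le\lo+\tau+E(z,e)-E(p,e+r-d)-\frac{\|r\|^2+\|d\|^2}{2\eta}.
\]
Now $(z^+,e^+)=(1-t)(z,e)+t(p,e+r-d)$. By the convexity of $E$ and \eqref{eq:Zstep},
\[
\log\frac{Z^+}Z\le-K(t)+\beta\Big[t(\lo+\tau)+E(z,e)-E(z^+,e^+)-t\,\frac{\|r\|^2+\|d\|^2}{2\eta}\Big].
\]
We sum over the iterations of the stage. Initially $Z=1$ and $E\le2\rho^2/\eta=2a\delta$. At the end $E\ge\|e\|^2/(2\eta)$. The claim follows.
\end{proof}

For the estimate from below, we show that every weight for which $U$ is still large can be completed to a triple at which $w$ is large. Write
\[
S(\omega):=\sum_{k\in\Ser}t_k\,c_k(\omega;q^k,p^k).
\]
On the intersection of the half-spaces $\mathcal C_k$, $k\in\Nul$, the function $w$ equals its initial value times $\exp(\beta S)$.

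\begin{lemma}\label{lem:comp}
Let $\lambda\in\Delta$ satisfy $U(\lambda)\ge\lo+4\tau$. Then there are $\zeta^\circ$ and $s^\circ$ such that
\begin{itemize}
\item[\bf(i)] $s^\circ-(\zeta^\circ)^\top(p-\bar x)\le\widetilde H_\lambda(p)$ for all $p\in\mathcal P$;
\item[\bf(ii)] $U(\lambda)\le s^\circ\le\up_0$ and $\|\zeta^\circ\|^2\le2L\delta$;
\item[\bf(iii)] $S(\lambda,\zeta^\circ,s^\circ)\ge T(\lo+4\tau)-2a\delta-Q$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $f(x):=\widehat G_\lambda(x)-G_\lambda(\bar x)-\nabla G_\lambda(\bar x)^\top(x-\bar x)$. The points $y^k$, the first of which is $\bar x$, belong to $\mathcal Y$. By Lemma~\ref{lem:models}(i), $f$ is convex with $L$-Lipschitz gradient, $f(\bar x)=0$, $\nabla f(\bar x)=0$, and $\ell_{k,\lambda}$ is the linearization of $f$ at $y^k$. Also,
\[
\widehat F_\lambda(\nu)=f(x(\nu))+\sum_p\nu_p\widetilde H_\lambda(p).
\]
Let $\nu^\circ$ minimize this expression, and define
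\[
x^\circ:=x(\nu^\circ),\qquad\zeta^\circ:=\nabla f(x^\circ),\qquad\kappa:=(\zeta^\circ)^\top(x^\circ-\bar x)-f(x^\circ),\qquad s^\circ:=U(\lambda)+\kappa .
\]

(i) The first-order optimality condition for $\nu^\circ$ says that, for each $p\in\mathcal P$,
\[
\widetilde H_\lambda(p)+(\zeta^\circ)^\top(p-\bar x)\ge\sum_{p'}\nu^\circ_{p'}\widetilde H_\lambda(p')+(\zeta^\circ)^\top(x^\circ-\bar x)=s^\circ .
\]

(ii) By \eqref{eq:smooth}, $\kappa\ge\|\zeta^\circ\|^2/(2L)\ge0$. Averaging (i) with the weights $\bar\nu$ of Step~1 gives
\[
s^\circ\le\sum_p\bar\nu_p\widetilde H_\lambda(p)=G_\lambda(\bar x)+\sum_p\bar\nu_pH_\lambda(p)\le\up_0 .
\]
Since $U(\lambda)\ge\lo_0$, we get $\kappa\le\delta$, and (ii) follows.

(iii) Consider a serious iteration, drop its index, and set $u':=(Au+q)/(A+1)$. Then $u'-y=r/(A+1)$ and $L/(A+1)\le1/\eta$. By \eqref{eq:smooth} and $\ell_\lambda\le f$,
\[
(A+1)f(u')\le A\ell_\lambda(u)+\ell_\lambda(q)+\frac{\|r\|^2}{2\eta}\le Af(u)+\ell_\lambda(q)+\frac{\|r\|^2}{2\eta}.
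\]
Since $(A+t)u^+=(1-t)Au+t(A+1)u'$, convexity gives
\[
(A+t)f(u^+)\le Af(u)+t\ell_\lambda(q)+t\frac{\|r\|^2}{2\eta}.
\]
We sum over $\Ser$, using $f(\bar x)=0$, and then apply the gradient inequality at $x^\circ$. For the current $A$ and $u$, this yields
\[
\sum_{k\in\Ser}t_k\Big(\ell_{k,\lambda}(q^k)+\frac{\|r^k\|^2}{2\eta}\Big)\ge Af(u)\ge A(\zeta^\circ)^\top(u-\bar x)-A\kappa .
\]
By Step~6, $A=a+T$ and $\sum_{k\in\Ser}t_k(p^k-\bar x)=A(u-\bar x)-e$. Therefore
\[
S(\lambda,\zeta^\circ,s^\circ)\ge TU(\lambda)-a\kappa+(\zeta^\circ)^\top e-\sum_{k\in\Ser}t_k\frac{\|r^k\|^2}{2\eta}.
\]
Finally, $\kappa\le\delta$ and $(\zeta^\circ)^\top e\ge-\frac\eta2\|\zeta^\circ\|^2-\frac1{2\eta}\|e\|^2\ge-a\delta-\frac1{2\eta}\|e\|^2$.
\end{proof}

\begin{lemma}\label{lem:lowerZ}
Under \eqref{eq:open}, we have $Z>0$ and
\[
\log Z\ge\log\frac{\vol(\Lambda)}{\vol(\Lambda_0)}-(m+3)\log2-\frac{|\Nul|}{20}-2T+\beta\big[T(\lo+3\tau)-3a\delta-Q-V\big].
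\]
\end{lemma}
\begin{proof}
Let $\gamma$ be the law $N(0,\sigma^2I)$, and consider the symmetric set
\[
B:=\Big\{\xi\in\RR^n\ \Big|\ |\xi^\top(p^k-\bar x)|\le\tau+\frac{\|d^k\|^2}{2\eta}\ \ \forall k\in\Nul\Big\}.
\]
For any $d\in\RR^n$,
\begin{equation}\label{eq:young}
2\sigma\|d\|\le\frac{\|d\|^2}{2\eta}+2\eta\sigma^2=\frac{\|d\|^2}{2\eta}+\frac\tau4 .
\end{equation}
The points $z^k-\bar x$ lie on a polygonal path from the origin of length $l=\sum_{k\in\Ser}t_k\|d^k\|$, and $p^k=z^k+d^k$. By \eqref{eq:young}, the event in Lemma~\ref{lem:ball} for the null iterations is contained in $B$. Also by \eqref{eq:young}, $16\sigma l/\tau=2\beta\sigma l\le\beta V+2T$. Hence
\begin{equation}\label{eq:gammaB}
\log\gamma(B)\ge-\beta V-2T-|\Nul|/20 .
\end{equation}

Fix $\lambda$ with $U(\lambda)\ge\lo+4\tau$, and take $\zeta^\circ,s^\circ$ from Lemma~\ref{lem:comp}. Consider the triples $\omega=(\lambda,\zeta^\circ+\xi,s)$ with $\xi\in B$ and $s\in[s^\circ-\tau,s^\circ]$. By part (i) of that lemma, they belong to every $\mathcal C_k$, $k\in\Nul$. By part (ii), the range of $s$ is contained in $[\lo_0,\up_0]$, so it has initial probability $\tau/\delta=2^{-4}$. By part (iii),
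\[
S(\omega)\ge T(\lo+3\tau)-2a\delta-Q-\xi^\top\sum_{k\in\Ser}t_k(p^k-\bar x).
\]
The Gaussian density at $\zeta^\circ+\xi$ equals the density at $\xi$ times $\exp\big(-\|\zeta^\circ\|^2/(2\sigma^2)-(\zeta^\circ)^\top\xi/\sigma^2\big)$, and $\|\zeta^\circ\|^2/(2\sigma^2)\le L\delta\beta\eta=\beta a\delta$. The terms that are linear in $\xi$ can be dropped, since $\int_B\exp(v^\top\xi)\,d\gamma(\xi)\ge\gamma(B)$ for every $v$ by symmetry. Thus, with the density in $\lambda$ taken relative to $\vol$,
\[
\int w(\lambda,\zeta,s)\,d\zeta\,ds\ge\frac{2^{-4}\gamma(B)}{\vol(\Lambda_0)}\exp\Big(\beta\big[T(\lo+3\tau)-3a\delta-Q\big]\Big).
\]
By \eqref{eq:open} and Lemma~\ref{lem:models}, the weights with $U(\lambda)\ge\lo+4\tau=\lo+\delta/4$ form a subset of $\Lambda_0$ of volume at least $2^{1-m}\vol(\Lambda)>0$. Integrating over them and using \eqref{eq:gammaB} completes the proof.
\end{proof}

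\begin{theorem}\label{th:stage}
Suppose that (A1) and (A2) hold. If a stage continues after $N$ of its iterations, then
\begin{equation}\label{eq:stage}
\frac N{100}\le640\,a+\log\frac{\vol(\Lambda_0)}{\vol(\Lambda)}+(m+3)\log2 .
\end{equation}
Consequently, the MPL algorithm stops after finitely many iterations and returns an $\varepsilon$-solution.
\end{theorem}
\begin{proof}
For $N=0$ the inequality is trivial. Otherwise we compare Lemmas~\ref{lem:upperZ} and~\ref{lem:lowerZ}. Since $\beta\tau=8$, $\beta\delta=128$ and $\log\frac43-\frac1{20}>\frac15$, we obtain
\[
\frac{|\Nul|}5+\sum_{k\in\Ser}(K_k+14t_k)\le640\,a+\log\frac{\vol(\Lambda_0)}{\vol(\Lambda)}+(m+3)\log2 .
\]
Each serious iteration has $t_k=1$ or $K_k\ge1/100$, and always $K_k\ge0$. This proves \eqref{eq:stage}.

While the stage continues, $\vol(\Lambda)\ge(\delta/(2M))^{m-1}$ by Lemma~\ref{lem:models}(iii). Hence every stage is finite. Each stage at least halves $\up-\lo$, so the algorithm stops. At that point $P(\bar x)\le\up\le\min\{0,P^*+\varepsilon\}$ by Lemma~\ref{lem:models}(ii), and \eqref{eq:enough} applies.
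\end{proof}

\section{Iteration-complexity bound}\label{sec:comp}

The volume terms in \eqref{eq:stage} telescope over the stages. This gives our main result.

\begin{theorem}\label{th:main}
Suppose that the General Assumption, (A1) and (A2) hold, and let $0<\varepsilon<M$. Then the MPL algorithm returns an $\varepsilon$-solution after at most
\[
3\cdot10^5\,\min\left\{\sqrt{\frac{LR^2}\varepsilon},\ \sqrt{\frac L\mu}\,\log\frac{2M}\varepsilon\right\}+400\,m\log\frac{2M}\varepsilon
\]
iterations. It makes one gradient call at $x^0$, and then one gradient call and one proximal call per iteration.
\end{theorem}
\begin{proof}
Number the stages $i=1,\ldots,I$, and let $\delta_i$ and $a_i$ be their parameters. We have $\delta_1\le M$, $\delta_{i+1}\le\delta_i/2$ and $\delta_I>\varepsilon$. Hence $I\le\log_2(2M/\varepsilon)$ and $\delta_i>2^{I-i}\varepsilon$. Since $a_i=\min\{\sqrt{LR^2/\delta_i},\sqrt{2L/\mu}\}$, it follows that
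\[
\sum_{i=1}^Ia_i\le4\min\left\{\sqrt{\frac{LR^2}\varepsilon},\ \sqrt{\frac L\mu}\,\log\frac{2M}\varepsilon\right\}.
\]
Let $N_i$ be the number of iterations of stage $i$. Let $\Lambda^i$ be the set $\Lambda$ at the start of that stage, and $\Lambda^i_-$ the set just before its last iteration. By Theorem~\ref{th:stage},
\[
N_i\le1+64000\,a_i+100\log\frac{\vol(\Lambda^i)}{\vol(\Lambda^i_-)}+100(m+3)\log2 .
\]
By Lemma~\ref{lem:models}, $\Lambda^{i+1}\subset\Lambda^i_-$ and $\vol(\Lambda^I_-)\ge(\varepsilon/(2M))^{m-1}$. The logarithms of the volume ratios therefore sum to at most $(m-1)\log(2M/\varepsilon)$. Thus
\[
\sum_{i=1}^IN_i\le64000\sum_{i=1}^Ia_i+(200m+202)\log\frac{2M}\varepsilon,
\]
and the claim follows because $m\ge2$.
\end{proof}

\begin{remark}
The output also meets the stopping test of \cite{BMPS24}, up to a fixed factor. Let $x$ be an $\varepsilon$-solution, let $p$ solve \eqref{eq:sub}, and put $t:=\min\{1,1/(\alpha L)\}$. By \eqref{eq:smooth} and the convexity of $H_j$, we have $F_j(x+t(p-x))\le F_j(x)+t\theta_\alpha(x)$ for all $j$. Hence $|\theta_\alpha(x)|\le\max\{1,\alpha L\}\,\varepsilon$.
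\end{remark}

\begin{remark}
The proof of $P(\bar x)\le P^*+\varepsilon$ uses the normalization only through $F(x^0)\preceq0$ and $F\succeq-M\one$. We may therefore replace $F$ by $F-b$ for any $b\succeq F(x^0)$, with $M$ chosen so that $F\succeq b-M\one$ on $\dom(F)$. The same bound then holds for minimizing $\max_j(F_j-b_j)$ to accuracy $\varepsilon$. Every weakly Pareto point $x$ minimizes such a function: take $b=F(x)+c\one$ with $c$ large.
\end{remark}

\section{Lower complexity bound}\label{sec:lower}

We now show that neither term of \eqref{eq:main} can be improved. The methods considered here may know $G$ completely, in addition to $x^0$, $H(x^0)$ and the constants. They learn about $H$ through proximal calls, with freely chosen $\lambda$, $\alpha$ and $v$. The first construction splits Nesterov's chain \cite{Nes04} between two functions, as in \cite{WS16}. The second embeds a resisting oracle in the style of \cite{NY83} into a proximal oracle.

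\begin{theorem}\label{th:lower}
Let $m\ge2$, $L,R\in(0,\infty)$, $\varepsilon>0$ and $M\ge64m\varepsilon$. Suppose that a deterministic method returns an $\varepsilon$-solution after at most $N$ proximal calls, for every $n$ and every instance that satisfies the General Assumption, (A1) and (A2) with these constants and $\mu=0$. Then
\[
N\ge\max\left\{\frac14\sqrt{\frac{LR^2}\varepsilon}-2,\ \ (m-1)\log_{36}\frac M{64m\varepsilon}\right\}.
\]
In particular, if $M/\varepsilon\ge(64m)^2$, the smallest possible $N$ is $\Theta\big(\sqrt{LR^2/\varepsilon}+m\log(M/\varepsilon)\big)$, with absolute constants.
\end{theorem}
\begin{proof}
In both constructions $x^0=0$ and $H(x^0)=0$. All $H_j$ have the same domain $C$, which is fixed gradually in a way consistent with the earlier answers. The $k$-th call is denoted by $(\lambda^k,\alpha_k,v^k)$.

\medskip
\emph{The first bound.} Put $J:=N+2$ and suppose that $L':=16J^2\varepsilon/R^2\le L$. On $\RR^{2J}\times\RR^{2J}$, let $G_j(x',x''):=\frac{L'}2\|x'\|^2$ for all $j$. Given orthonormal families $a^1,\ldots,a^J$ and $b^1,\ldots,b^J$ in $\RR^{2J}$, define
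\[
f^i:=\frac1{\sqrt2}\big(a^{i+1}-a^i,\ b^{i+1}+b^i\big),\qquad i=0,\ldots,J,
\]
where the vectors $a^i,b^i$ with $i=0$ or $i=J+1$ are zero. The $f^i$ are mutually orthogonal, and $\sum_i\|f^i\|^2=2J$. With $h:=R/\sqrt{2J}$, the box $C:=\{\sum_ic_if^i\mid0\le c_i\le h\}$ has diameter $R$. Let $H_j:=-4\varepsilon c_0/h$ on $C$. Since $L'=8J\varepsilon/h^2$, we have on $C$
\[
F_j=\frac{2J\varepsilon}{h^2}\sum_{i=1}^J(c_{i-1}-c_i)^2-\frac{4\varepsilon}hc_0 .
\]
Its minimum is $-4\varepsilon\ge-M$. If $c_J=0$, the Cauchy--Schwarz inequality gives $F_j\ge2\varepsilon(c_0/h)^2-4\varepsilon c_0/h\ge-2\varepsilon$, so the point is not an $\varepsilon$-solution.

Fix $a^1$ and $b^1$ in advance. After receiving $v^k$, choose $a^{k+1}$ and $b^{k+1}$ orthogonal to their predecessors and to the corresponding blocks of $v^1,\ldots,v^k$. The proximal problem separates in the coordinates $c_i$. For $i>k$ we will have $(f^i)^\top v^k=0$, and hence $c_i=0$ in the answer. The answer thus depends only on $f^0,\ldots,f^k$, which are already fixed. Treat the output as $v^{N+1}$. It is orthogonal to $f^J$, so it either lies outside $C$ or has $c_J=0$, and the method fails. Therefore $L'>L$, which gives the first bound.

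\medskip
\emph{The second bound.} Let $I:=1+\lfloor\log_{36}(M/(64m\varepsilon))\rfloor$, and suppose that $N\le(m-1)I$. By adding unused calls, we may assume that exactly $N=(m-1)I$ calls are made. We take $G=0$ and $n=2N+2$.

We first build a list of affine functions of $\lambda$. Divide the calls into rounds $i=0,\ldots,I-1$ of $m-1$ calls each. Set
\[
r_i:=\frac{4^{-i}}{4m},\qquad b_i:=\frac{9^{-i}M}2,\qquad c^0:=\frac1{2m}\one\in\RR^{m-1}.
\]
At the start of round $i$, add the functions $b_i\big(2r_i\pm(\lambda_j-c^i_j)\big)$, $j<m$. At call $k$ of this round, choose among the indices $j<m$ not yet used in the round one that maximizes $|\lambda^k_j-c^i_j|$. Choose $s_j\in\{-1,1\}$ with $s_j(\lambda^k_j-c^i_j)\le0$, and add the function
\[
b_i\big(s_j(\lambda_j-c^i_j)-r_i/2\big).
\]
Let $g_k$ be a member of the current list with the smallest value at $\lambda^k$. At the end of the round, set $c^{i+1}:=c^i+r_is$. Note that $\|c^{i'}-c^i\|_\infty<4r_i/3$ for $i'>i$. In particular, all coordinates of the centers lie in $(0,1/m)$. We claim that:
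\begin{itemize}
\item[(a)] $g_k(\lambda^k)\le-4\varepsilon$, and $g_l(\lambda^k)\ge g_k(\lambda^k)$ for $l>k$;
\item[(b)] $g_k\ge-M$ on $\Delta$, and there is $\lambda^*\in\Delta$ with $g_k(\lambda^*)>0$ for all $k$.
\end{itemize}
For (a), let call $k$ belong to round $i$, and put $\chi:=\max_{j<m}|\lambda^k_j-c^i_j|$. Then
\[
g_k(\lambda^k)\le-b_i\max\{r_i/2,\ \chi-2r_i\},
\]
and $b_ir_i/2=36^{-i}M/(16m)\ge4\varepsilon$. By the choice of $j$, a function added later in round $i$ is at least as large at $\lambda^k$ as the one added at call $k$. A function from a later round has value at least $-\frac{b_i}9(\chi+2r_i)$ at $\lambda^k$, and $\chi+2r_i\le9\max\{r_i/2,\chi-2r_i\}$. This proves (a).

For (b), every listed function is at least $-b_0(1+r_0/2)\ge-M$ on $\Delta$. Let $\lambda^*\in\Delta$ have $c^I$ as its first $m-1$ coordinates. For round $i$ and its signs, we have $|\lambda^*_j-c^i_j|<4r_i/3$ and $s_j(\lambda^*_j-c^i_j)>2r_i/3$. Hence all listed functions are positive at $\lambda^*$.

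We now define $H$. Write $g_k(\lambda)=\lambda^\top h^k$ on $\Delta$, so that $h^k\succeq-M\one$. At call $k$, choose a vector $p^k$ orthogonal to $p^1,\ldots,p^{k-1}$ and to $v^1,\ldots,v^k$, with
\[
\|p^k\|=\min\big\{R/2,\sqrt{\alpha_k\varepsilon/N}\big\},\qquad\text{and set}\quad H(p^k):=h^k+\frac{k\varepsilon}N\one .
\]
After the method outputs $\hat x$, choose $p^{N+1}$ of norm $R/2$, orthogonal to $\hat x$ and to all $p^k$ and $v^k$, and set $H(p^{N+1}):=-2\varepsilon\one$. Let $C$ be the simplex with vertices $p^0:=0,p^1,\ldots,p^{N+1}$, and extend $H$ affinely to $C$. This instance satisfies the assumptions.

We answer call $k$ with the minimizer $p$ of the proximal objective over the face spanned by $p^0,\ldots,p^k$. Let us check that $p$ is also the minimizer over $C$. In barycentric coordinates, the partial derivative of the objective at $p$ in the coordinate of $p^l$ is
\[
\partial_l:=H_{\lambda^k}(p^l)+\frac1{\alpha_k}(p-v^k)^\top p^l .
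\]
By orthogonality, $\partial_k\le H_{\lambda^k}(p^k)+\varepsilon/N$, and $\partial_l=H_{\lambda^k}(p^l)$ for $l>k$. By (a), $H_{\lambda^k}(p^l)\ge H_{\lambda^k}(p^k)+\varepsilon/N$ for all $k<l\le N+1$. Thus $\partial_l\ge\partial_k$ for $l>k$, and the optimality conditions on the face extend to $C$.

Suppose that $\hat x\in C$ and $F(\hat x)\preceq0$. Since $\hat x$ is orthogonal to $p^{N+1}$, it is a convex combination of $p^0,\ldots,p^N$. By (b), $H_{\lambda^*}(p^k)>0$ for $1\le k\le N$, so $\hat x=0$. But $F(p^{N+1})=-2\varepsilon\one\prec F(0)-\varepsilon\one$, and the method fails. Therefore $N>(m-1)I$, which gives the second bound.

\medskip
Finally, if $M/\varepsilon\ge(64m)^2$, the second bound is at least $\frac m4\log_{36}(M/\varepsilon)>1$. Together with the first bound and Theorem~\ref{th:main}, this proves the last assertion.
\end{proof}

\section{Conclusion}\label{sec:concl}

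We studied convex composite multiobjective problems with Lipschitz gradients and a bounded domain. For deterministic methods, large dimension and $M/\varepsilon\ge(64m)^2$, the number of scalar proximal evaluations needed for an $\varepsilon$-solution is of order $\sqrt{LR^2/\varepsilon}+m\log(M/\varepsilon)$. This order is attained with one gradient call and one proximal call per iteration, and the min--max subproblem \eqref{eq:sub} is never solved. Our method relies on means of log-concave densities and on known values of $L$, $R$ and $M$. It remains open whether the same bound can be reached with inexpensive linear algebra and without these constants, and whether the lower bound extends to randomized methods.

\begin{thebibliography}{99}
\bibitem{Xu22} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.
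\end{thebibliography}

\end{document}
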